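\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\eigup}{\ensuremath{\mathbf{Eigen}^{<}(\nu^{*})}}
\newcommand{\eiglow}{\ensuremath{\mathbf{Eigen}^{>}(\nu_{*})}}

\title[Minimax rates for kernel regression: a short proof]{Minimax rates for kernel regression with an irregular spectrum: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

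\begin{document}

\begin{abstract}
We give a short proof of the theorem of Blanchard and M\"ucke that spectral regularization is minimax optimal over source classes under weak conditions on the eigenvalue decay. The operator perturbation theory of earlier proofs is replaced by one use of the scalar mean value theorem, which covers all smoothness exponents and all norms. The only results quoted are the inequalities of Bernstein and Pinsker. We also settle the boundary cases that the original statement includes but its proof does not reach. One of them is true and is covered by our argument; in the other two the statement needs a correction.
\end{abstract}

\maketitle

\section{Introduction and motivation}

\subsection{Kernel regression}

Let $(x_i,y_i)_{i\le n}$ be independent copies of a pair $(X,Y)$, where $X$ has law $\nu$. Suppose that the regression function $f^*(x)=\EE[Y|X=x]$ lies in a reproducing kernel Hilbert space $\h$. A spectral regularization method estimates $f^*$ by approximately inverting the empirical covariance operator $B_\x$, with eigenvalues below a level $\lam$ damped. Ridge regression, gradient descent and spectral cut-off are of this kind. The error is measured in $L^2(\nu)$ or in $\h$.

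\subsection{Minimax error under source conditions}

Smoothness is expressed through the population covariance operator $B$, by requiring $f^*=B^rh$ with $\|h\|\le R$. When the eigenvalues $\mu_j$ of $B$ decay polynomially, the minimax rates were determined in \cite{CDV,BM18}, using the effective dimension of \cite{Zha}; see also \cite{BPR,DFH} for general regularization methods. Blanchard and M\"ucke \cite{BM} showed that it suffices to control the ratios $\mu_{2j}/\mu_j$. The rate is then read off the eigenvalue counting function, and every method of sufficient qualification attains it, with the correct dependence on $R$ and on the noise level.

\subsection{Existing proofs}

The difficulty in the upper bound is that the estimator is a function of $B_\x$, while the norm and the smoothness are given by powers of $B$. In \cite{BM} this step is imported from \cite{BM18}. There it requires a comparison of resolvents, the Cordes inequality, and perturbation bounds for operator powers based in part on operator monotonicity, with separate cases according to the size of $r$. The lower bound in \cite{BM} uses a packing of the hypercube and a form of Fano's lemma.

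The analysis of \cite{LRRC} covers more general source conditions and also relies on operator monotone and Lipschitz functions. The simplest treatment we know, and the closest to ours, is that of Blanchard, Math\'e and M\"ucke \cite{BMM}. They dispense with operator monotonicity by lifting a scalar inequality to the Hilbert--Schmidt norm. They still factor the source function into a sublinear and a Lipschitz part, and they still use the Cordes inequality. Recent work gives finer results under Gaussian or independent-coordinate assumptions on the design \cite{DPR,KFBLW}; a bounded kernel need not satisfy these.

\subsection{Contributions: a proof from the leading eigenvectors}

Our proof starts from the fact that an eigenvector $\psi_j$ of $B$ is nearly an eigenvector of $B_\x$. Hence it is nearly an eigenvector of every power of $\max(B_\x,\lam)$. We need this only for the $d$ eigenvalues larger than $\lam$. The accumulated error is of order $\sqrt{d/n}$, and the optimal $\lam$ is defined precisely so that this is at most of order $\lam^{r+1/2}$. That is small enough to compare all the powers of $B$ and $B_\x$ that occur.

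As a result, one elementary lemma (Lemma~\ref{lem:key}) replaces all the perturbation results above. There is no case distinction on $r$, and no need for the effective dimension or for regularity properties of the counting function. For the lower bound we test one sign at a time, which removes both the packing and Fano's lemma.

Several ingredients are borrowed. Lifting a scalar inequality by expansion in an eigenbasis is the classical proof of the Lipschitz bound in Hilbert--Schmidt norm (see \cite[Proposition~D.4]{RBM}), and it is the device used in \cite{BMM}. Conditioning on the design and splitting the variance into leading and trailing directions is familiar in linear regression \cite{HKZ,BLLT}. The lower bound is Assouad's method \cite{Ass,Tsy}, applied to source classes for instance in \cite{LLXH}. What we add is the observation that one weighted error on the leading eigenvectors controls every power needed, and the short proof that follows from it.

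\section{Setting}

We keep the framework of \cite{BM}. The space $\h$ is separable, with norm $\|\cdot\|$ and measurable feature map $\Phi:\X\to\h$. Thus $f(x)=\langle f,\Phi(x)\rangle$, and we assume $\|\Phi(x)\|\le\kappa$. The operators
\[
B=\EE[\Phi(X)\otimes\Phi(X)],\qquad B_\x=\frac1n\sum_{i=1}^n\Phi(x_i)\otimes\Phi(x_i)
\]
are positive and have trace at most $\kappa^2$. The positive eigenvalues of $B$ form an infinite sequence $\mu_1\ge\mu_2\ge\cdots$, with orthonormal eigenvectors $\psi_j$. In particular $\EE[\psi_j(X)^2]=\mu_j$. For $s\in[0,\frac12]$ put $\|f\|_s=\|B^sf\|$. This is the norm of $\h$ when $s=0$ and that of $L^2(\nu)$ when $s=\frac12$. Fix $r>0$ and define
\[
\F(t)=\#\{j:\mu_j\ge t\},\qquad \G(t)=\frac{t^{2r+1}}{\F(t)},\qquad \G^{-1}(u)=\max\{t:\G(t)\le u\}.
\]
The maximum exists for $u>0$, because $\G$ is nondecreasing and left-continuous, tends to $0$ at $0$, and is infinite beyond $\mu_1$.

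\smallskip
(1) \emph{Noise.} The variable $\eps=Y-f^*(X)$ satisfies\footnote{In \cite{BM} the absolute value is omitted. This makes no difference to the results: by the Cauchy--Schwarz inequality, the bounds for even $l$ imply \eqref{eq:noise} for all $l$ with $2M$ in place of $M$.}
\begin{equation}\label{eq:noise}
\EE[\,|\eps|^l\,|\,X]\le\tfrac12\,l!\,\sigma^2M^{l-2}\quad\text{a.s.,}\qquad l=2,3,\dots
\end{equation}

(2) \emph{Eigenvalues.} For $\nu^*,\nu_*\ge1$ we consider two conditions, each required for all $j$ from some index $j_0\ge1$ on:
\[
\eigup:\ \mu_{2j}\le2^{-\nu^*}\mu_j,\qquad\qquad \eiglow:\ \mu_{2j}\ge2^{-\nu_*}\mu_j .
\]

(3) \emph{Source condition.} $f^*=B^rh$ for some $h\in\h$ with $\|h\|\le R$.

\smallskip
(4) \emph{Model.} For $\theta=(M,\sigma,R)\in(0,\infty)^3$, let $\M_\theta$ be the set of laws $\PP$ of $(X,Y)$ that have marginal $\nu$ and satisfy (1) and (3).

\smallskip
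(5) \emph{Regularization.} A regularization of qualification at least $q$ is a family of measurable functions $g_\lam$ such that, for $t,\lam\in(0,1]$,
\[
|g_\lam(t)|\le\min\Big(\frac Dt,\frac E\lam\Big),\qquad
|1-tg_\lam(t)|\le\min\Big(\gamma_0,\gamma_q\frac{\lam^q}{t^q}\Big).
\]
The value at $0$ plays no role, and we set $g_\lam(0)=0$. The estimator built on the sample $\z$ is
\[
f_\z^\lam=\kappa^{-2}g_\lam(\kappa^{-2}B_\x)\,\frac1n\sum_{i=1}^ny_i\Phi(x_i).
\]

\section{Main results}

The regularization parameter and the rate are
\[
\lam_n=\G^{-1}\Big(\frac{\sigma^2}{R^2n}\Big),\qquad a_n=R\,\lam_n^{r+s}.
\]
Since $\lam_n\to0$, the truncation of $\lam_n$ at $1$ made in \cite{BM} has no effect for large $n$.

\begin{theo}[Minimax lower rate]\label{th:lower}
Let $s\in[0,\frac12]$. If $s<\frac12$, assume \eiglow. Then for every $\theta$ and all large $n$,
\[
\inf_{\hat f}\sup_{\PP\in\M_\theta}\PP^{\otimes n}\big(\|\hat f-f^*\|_s>\tau a_n\big)\ge\frac18,
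\qquad \tau=\frac{2^{-\nu_*(\frac12-s)}}8\min\Big(1,\frac M\sigma\Big),
\]
where $\hat f$ ranges over all estimators.
\end{theo}

\begin{theo}[Upper rate]\label{th:upper}
Let $s\in[0,\frac12]$, assume \eigup{} with $(\nu^*,s)\ne(1,0)$, and let the regularization have qualification $q\ge r+s$. There is a constant $C$, depending only on $r,s,\nu^*,\kappa$ and the constants in \textup{(5)}, with the following property. For every $\theta$ there is $n_0$ such that, for all $n\ge n_0$, all $\PP\in\M_\theta$ and all $\eta\in(0,1)$ with $\log(8/\eta)\le n\lam_n$,
\[
\|f_\z^{\lam_n}-f^*\|_s\le C\log(8/\eta)\,a_n
\]
with probability at least $1-\eta$.
\end{theo}

{\bf Remark:} The cases $s=0$ and $s=\frac12$ are Theorems 3.1 and 3.2 of \cite{BM}. There $\log(8/\eta)$ is limited to a constant multiple of $\lam_n^{-r}$. Our range is larger, since $n\lam_n^{1+2r}\to\infty$ by \eqref{eq:balance} below.

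Two restrictions above are absent from the statements printed in \cite{BM}: we exclude the $\h$-norm when $\nu^*=1$, and $\tau$ is independent of $\theta$ only on the range $M\ge\sigma$. The proofs in \cite{BM} need $\nu^*>1$ (to sum a geometric series) and $M\ge\sigma$ (they use Gaussian noise of variance $\sigma^2$). Neither restriction can be dropped.

\begin{prop}[Boundary cases]\label{prop:boundary}
Let $r>0$.
\begin{enumerate}
\item[(a)] The conclusion of Theorem~\ref{th:upper} can fail when $(\nu^*,s)=(1,0)$.
\item[(b)] There are a kernel and a marginal satisfying \eiglow{} with the following property. For every $s\in[0,\frac12]$ and $\tau>0$, there are $\theta$ and estimators $\hat f$ such that $\sup_{\PP\in\M_\theta}\PP^{\otimes n}(\|\hat f-f^*\|_s>\tau a_n)\to0$.
\end{enumerate}
\end{prop}

\section{Discussion}

{\bf Role of the eigenvalue conditions.} Each condition is used once. Condition \eigup{} bounds the tail sum $\sum_{\mu_j\le\lam}(\mu_j/\lam)^{1+2s}$ in the variance. An argument through the effective dimension has exponent $1$ in place of $1+2s$, which is why it misses the $L^2(\nu)$ rate at $\nu^*=1$. Condition \eiglow{} converts separation in $L^2(\nu)$ into separation in a stronger norm, so the $L^2(\nu)$ lower bound holds for any decay. For Gaussian design, a lower bound in expectation without decay conditions is given in \cite[Theorem~4.1]{DPR}.

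{\bf Scope.} The proof is short partly because it uses the value of $\lam_n$ from the start. The bounds of \cite{BM18,LRRC,BMM} hold for a range of $\lam$, which matters for data-driven parameter choice, and the last two allow general source functions. We do not reprove those results.

\section{Proofs}

The letter $C$ denotes constants that depend only on the quantities listed in Theorem~\ref{th:upper}, and so never on $\theta$, $n$ or $\eta$. We write $t\vee\lam=\max(t,\lam)$ and
\[
\lam=\lam_n,\qquad d=\#\{j:\mu_j>\lam\},\qquad m=\F(\lam).
\]
By definition, $\G(\lam)\le\sigma^2/(R^2n)<\G(t)$ for all $t>\lam$. Letting $t\downarrow\lam$ gives
\begin{equation}\label{eq:balance}
\frac{\sigma^2d}n\le R^2\lam^{2r+1}\le\frac{\sigma^2m}n .
\end{equation}
As $n\to\infty$ we have $\lam\to0$, and hence $m\ge d\to\infty$.

\subsection{Preliminaries}

We use Bernstein's inequality in a separable Hilbert space (\cite[Theorem~3.3]{Pin}, \cite[Theorem~3.3.4]{Yur}). Let $\xi_1,\dots,\xi_n$ be independent and centered, with $\sum_i\EE\|\xi_i\|^l\le\frac12l!\,V^2U^{l-2}$ for all integers $l\ge2$. Then, for $L>0$,
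\begin{equation}\label{eq:bern}
\Big\|\sum_i\xi_i\Big\|\le\sqrt{2L}\,V+2LU\qquad\text{with probability at least }1-2e^{-L}.
\end{equation}

Let $T=B_\x\vee\lam$ be the operator obtained from $B_\x$ by replacing each eigenvalue $t$, including $0$, by $t\vee\lam$. Put
\[
Q_p=\|T^{-p}B^p\|=\|B^pT^{-p}\|,\qquad
\Delta^2=\sum_{j\le d}\frac{\|(B_\x-B)\psi_j\|^2}{\mu_j}.
\]

\begin{lem}\label{lem:key}
If $\lam\le\kappa^2$, then for every $p\ge0$,
\[
Q_p\le2+2p\max(\lam^{-1/2},\kappa^{2p-1}\lam^{-p})\,\Delta .
\]
\end{lem}

\begin{proof}
On $[\sqrt\lam,\kappa]$ the derivative of $u\mapsto u^{2p}$ is at most $\ell=2p\max(\lam^{p-1/2},\kappa^{2p-1})$. So for $j\le d$ and $t\in[0,\kappa^2]$,
\[
|(t\vee\lam)^p-\mu_j^p|\le\ell\,\big|\sqrt{t\vee\lam}-\sqrt{\mu_j}\big|\le\ell\,\frac{|t-\mu_j|}{\sqrt{\mu_j}} .
\]
Expanding $\psi_j$ in an eigenbasis of $B_\x$ turns this into
\[
\|(T^p-\mu_j^p)\psi_j\|\le\ell\,\mu_j^{-1/2}\|(B_\x-\mu_j)\psi_j\| .
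\]
Let $\Pi$ be the orthogonal projection onto the span of $\psi_1,\dots,\psi_d$. Summing squares over $j\le d$ gives $\|(T^p-B^p)\Pi\|\le\ell\Delta$. Since $\|T^{-p}\|\le\lam^{-p}$ and $\|B^p(I-\Pi)\|\le\lam^p$, the three terms in
\[
T^{-p}B^p=\Pi+T^{-p}B^p(I-\Pi)+T^{-p}(B^p-T^p)\Pi
\]
have norms at most $1$, $1$ and $\lam^{-p}\ell\Delta$.
\end{proof}

\subsection{Proof of upper rate}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $L=\log(8/\eta)$, so that $1\le L\le n\lam$. Choose $n_0$ such that, for $n\ge n_0$,
\begin{equation}\label{eq:n0}
\lam\le\min(1,\kappa^2),\qquad d\ge\max(j_0,M^2/\sigma^2),\qquad R\lam^{\min(r,1/2)}\le\sigma .
\end{equation}
Put $g(t)=\kappa^{-2}g_\lam(\kappa^{-2}t)$ and $\rho(t)=1-tg(t)$. Assumption (5) gives, on $[0,\kappa^2]$,
\begin{equation}\label{eq:filter}
(t\vee\lam)\,|g(t)|\le C,\qquad (t\vee\lam)^{r+s}|\rho(t)|\le C\lam^{r+s}.
\end{equation}
Substituting $y_i=f^*(x_i)+\eps_i$ in the estimator, we get
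\begin{equation}\label{eq:split}
B^s(f_\z^\lam-f^*)=-B^s\rho(B_\x)B^rh+\sum_{i=1}^n\eps_iv_i,\qquad v_i=\frac1nB^sg(B_\x)\Phi(x_i).
\end{equation}

\emph{Step 1: the design.} Let $w(x)=\sum_{j>d}(\mu_j/\lam)^{2s}\psi_j(x)^2$, which lies in $[0,\kappa^2]$. By \eigup, we have $\mu_j\le2^{-k\nu^*}\lam$ whenever $j\ge2^k(d+1)$. Summing over dyadic blocks, and using $\nu^*(1+2s)>1$,
\[
\EE w(X)=\lam\sum_{j>d}(\mu_j/\lam)^{1+2s}\le\lam(d+1)\sum_{k\ge0}2^{k(1-\nu^*(1+2s))}\le C\lam d .
\]
Consider the two functions
\[
Z(x)=\big(\mu_j^{-1/2}\psi_j(x)\Phi(x)\big)_{j\le d}\in\h^d
\qquad\text{and}\qquad Z(x)=\lam^{-1/2}w(x)\in\RR .
\]
Both satisfy $\|Z\|\le\kappa^2\lam^{-1/2}$ and $\EE\|Z(X)\|^2\le Cd$. By \eqref{eq:bern}, outside an event of probability at most $4e^{-L}$, both therefore satisfy
\[
\Big\|\frac1n\sum_iZ(x_i)-\EE Z(X)\Big\|\le C\Big(\sqrt{\frac{Ld}n}+\frac L{n\sqrt\lam}\Big)\le C\sqrt{\frac{Ld}n}.
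\]
Fix a design $\x$ for which this holds. For the first function the left side is $\Delta$, so $\Delta\le C\sqrt L\,(R/\sigma)\lam^{r+1/2}$ by \eqref{eq:balance}. We insert this in Lemma~\ref{lem:key} and use \eqref{eq:n0}. For the second function we use $L\le n\lam$. The results are
\begin{equation}\label{eq:design}
Q_r,\;Q_s,\;Q_{1/2}\le C\sqrt L,\qquad\qquad \bar w:=\frac1n\sum_iw(x_i)\le C\lam d .
\end{equation}

\emph{Step 2: the bias.} Since $T$ commutes with $B_\x$, \eqref{eq:filter} and \eqref{eq:design} give
\[
\|B^s\rho(B_\x)B^rh\|\le Q_s\,\|T^{r+s}\rho(B_\x)\|\,Q_r\,R\le CLa_n .
\]

\emph{Step 3: the noise.} Almost surely all $\Phi(x_i)$ are orthogonal to $\ker B$, and then so are all $v_i$. Hence
\[
\sum_i\|v_i\|^2=\sum_j\sum_i\langle v_i,\psi_j\rangle^2=\frac1n\sum_j\mu_j^{2s}\,\big\langle\psi_j,B_\x g(B_\x)^2\psi_j\big\rangle .
\]
We bound the last inner product with \eqref{eq:filter}. For $j\le d$ it is at most $C\|T^{-1/2}\psi_j\|^2\le CQ_{1/2}^2/\mu_j$, and $\mu_j^{2s-1}\le\lam^{2s-1}$. For $j>d$ it is at most $C\lam^{-2}\langle\psi_j,B_\x\psi_j\rangle=C\lam^{-2}\frac1n\sum_i\psi_j(x_i)^2$. So by \eqref{eq:design} and \eqref{eq:balance},
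\[
V^2:=\sigma^2\sum_i\|v_i\|^2\le C\,\frac{\sigma^2\lam^{2s-1}}n\Big(Q_{1/2}^2\,d+\frac{\bar w}\lam\Big)\le CLa_n^2 .
\]
Next, $\|B^sg(B_\x)\|\le Q_s\|T^sg(B_\x)\|\le C\sqrt L\,\lam^{s-1}$. Together with $L\le n\lam$, $M\le\sigma\sqrt d$ and \eqref{eq:balance}, this gives
\[
U:=M\max_i\|v_i\|\le C\sigma\lam^{s-1/2}\sqrt{d/n}\le Ca_n .
\]
Given $\x$, the vectors $\eps_iv_i$ are independent and centered, and by \eqref{eq:noise} they satisfy the hypothesis of \eqref{eq:bern} with these $V$ and $U$. Thus $\|\sum_i\eps_iv_i\|\le CLa_n$ with conditional probability at least $1-2e^{-L}$.

Both terms in \eqref{eq:split} are now bounded by $CLa_n$, outside an event of probability at most $6e^{-L}<\eta$.
\end{proof}

\subsection{Proof of minimax lower rate}

We use Pinsker's inequality \cite[Lemma~2.5]{Tsy}: two laws with Kullback--Leibler divergence $K$ are at total variation distance at most $\sqrt{K/2}$.

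\begin{proof}[Proof of Theorem~\ref{th:lower}]
The functions $e_j=\mu_j^{-1/2}\psi_j$ are orthonormal in $L^2(\nu)$. Let $J=\{j:m/2<j\le m\}$, so that $|J|\ge m/2$. Under \eiglow{} and for large $n$, every $j\in J$ satisfies $\mu_j\le2^{\nu_*}\mu_{2j}<2^{\nu_*}\lam$. Therefore
\begin{equation}\label{eq:bessel}
\|f\|_s^2\ge\sum_{j\in J}\mu_j^{2s-1}\langle f,e_j\rangle_{L^2(\nu)}^2\ge(2^{\nu_*}\lam)^{2s-1}\sum_{j\in J}\langle f,e_j\rangle_{L^2(\nu)}^2 .
\end{equation}
For $s=\frac12$ this is Bessel's inequality, which holds for all $f\in L^2(\nu)$ without any eigenvalue condition.

Let $\sigma_0=\min(\sigma,M)$. For $\omega\in\{-1,1\}^J$ define
\[
f_\omega=\delta\sum_{j\in J}\omega_je_j,\qquad
\delta^2=\frac{\sigma_0^2}{\sigma^2}\,\frac{R^2\lam^{2r+1}}{4m}\le\frac{\sigma_0^2}{4n},
\]
where the inequality comes from \eqref{eq:balance}. Let $\PP_\omega$ be the law of $(X,f_\omega(X)+\eps)$, with $\eps\sim N(0,\sigma_0^2)$ independent of $X$. It belongs to $\M_\theta$, because $\EE|\eps|^l\le\frac12l!\,\sigma_0^l$ and $\|B^{-r}f_\omega\|^2\le m\delta^2\lam^{-2r-1}\le R^2$.

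Given an estimator $\hat f$, let $\hat\omega_j\in\{-1,1\}$ be the sign of $\langle\hat f,e_j\rangle_{L^2(\nu)}$, and let $W=\#\{j\in J:\hat\omega_j\ne\omega_j\}$. If $\omega$ and $\omega'$ differ only at $j$, the divergence between $\PP_\omega^{\otimes n}$ and $\PP_{\omega'}^{\otimes n}$ equals $2n\delta^2/\sigma_0^2\le\frac12$. By Pinsker's inequality, the probabilities that $\hat\omega_j$ is wrong under these two laws sum to at least $\frac12$. For uniformly distributed $\omega$, it follows that $\EE W\ge|J|/4$.

Since $W\le|J|$, the event $W>|J|/8$ has probability at least $\frac18$ on average over $\omega$, and hence for some $\omega$. Each wrong sign contributes at least $\delta^2$ to the last sum in \eqref{eq:bessel} for $f=\hat f-f_\omega$. On this event, therefore,
\[
\|\hat f-f_\omega\|_s^2>(2^{\nu_*}\lam)^{2s-1}\frac{m\delta^2}{16}=\tau^2a_n^2 .\qedhere
\]
\end{proof}

\subsection{The boundary cases}

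This subsection is not used in the proofs of the two theorems.

\begin{proof}[Proof of Proposition~\ref{prop:boundary}]
Take $\X=\{1,2,\dots\}$ and $\h=\ell^2$, with $\Phi(j)$ the $j$th unit vector and $\nu(\{j\})=\mu_j$. Then $\kappa=1$, and both $B$ and $B_\x$ are diagonal. Let $\sigma=R=1$.

(a) Let $\mu_j=c/(j\log^2(j+1))$, where $c$ is the normalizing constant. Then \eigup{} holds with $\nu^*=1$. Take $f^*=0$, $M=1$, and noise uniform on $\{-1,1\}$. Use $g_\lam(t)=1/(t\vee\lam)$, which has every qualification.

By \eqref{eq:balance} and $m\le1/\lam$, we have $\lam^{2r+2}\le1/n$. Since $m=O(\lam^{-1}\log^{-2}(1/\lam))$, it follows that
\[
a_n^2\le\frac m{n\lam}=O\Big(\frac1{n\lam^2\log^2n}\Big).
\]
The number of indices $i$ with $x_i>n$ is binomial with mean $np$, where $p\sim c/\log n$. The expected number of these whose value is repeated in the sample is at most $n^2\mu_np=o(np)$. So with probability tending to one, at least $np/2$ points $j$ are sampled exactly once. For large $n$ we have $n\lam\ge1$, and then $|f_\z^\lam(j)|=1/(n\lam)$ at each such point. Hence $\|f_\z^\lam-f^*\|^2\ge p/(2n\lam^2)$, which is at least a constant multiple of $a_n^2\log n$.

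(b) Let $\mu_j=6/(\pi j)^2$, so that \eiglow{} holds with $\nu_*=2$. By \eqref{eq:noise}, $\EE[\eps^4|X]\le12M^2$, and hence $\EE[\eps^2|X]\le4M$. Fix an integer $b\ge2$ and put $N=bd$. For large $n$ we have $\lam/b^2\le\mu_N\le4\lam/b^2$. Let $\hat f(j)$ be the average of the responses observed at $j$ if $j\le N$ and $j$ is sampled, and let $\hat f(j)=0$ otherwise.

The points $j>N$ contribute at most $\mu_N^{2(r+s)}\le(2/b)^{4r}a_n^2$ to $\|\hat f-f^*\|_s^2$. For large $n$, \eqref{eq:balance} gives $n\mu_N\ge d/b^2$. By the binomial Chernoff bound, every $j\le N$ is then sampled at least $n\mu_j/2$ times, except with probability at most $bd\,e^{-d/(8b^2)}\to0$.

Condition on such a design and put $u=M\mu_N^{2s-1}/n$. The variables $\mu_j^{2s}(\hat f(j)-f^*(j))^2$, $j\le N$, are independent, with means at most $8u$ and second moments at most $144u^2$. By Chebyshev's inequality, their sum is at most $9Nu$ except with probability at most $144/N\to0$. By \eqref{eq:balance}, $Nu\le Mb^3a_n^2$. Thus
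\[
\|\hat f-f^*\|_s^2\le\big((2/b)^{4r}+9Mb^3\big)\,a_n^2
\]
with probability tending to one, uniformly over $\M_\theta$. Choosing $b$ large and then $M$ small makes the factor in parentheses less than $\tau^2$.
\end{proof}

\end{document}
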